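# An exponential lower bound, from every starting point, for the Liu–Sun interior-point method for mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point method of Liu and Sun for the mathematical program with equilibrium constraints (MPEC) reduces a relaxation parameter and a barrier parameter together, until the latter is below a tolerance $\epsilon$. For fixed algorithmic constants and all large $m$, an MPEC with $3m+1$ variables is constructed on which this takes at least $m^{-6}\epsilon^{-1/2}$ inner iterations, for every $\epsilon\in[4^{-m},m^{-12}]$. The objective is linear, and the lower level is a strongly convex quadratic program with condition number $O(m^2)$. The MPEC-LICQ holds at all feasible points, and the solution is the only strong stationary point. The bound holds from every starting point and for arbitrary search directions, provided that the step safeguards, inner acceptance conditions and penalty update of the method are kept. For this class of runs, on box-constrained problems of the same form, the exponent $1/2$ is shown to be optimal.

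**Key words.** Interior-point methods, iteration complexity, lower bound, mathematical programming with equilibrium constraints

## 1. Introduction

Let $f$ be a linear function on $\Re^{n+\ell}$, let $M\in\Re^{\ell\times\ell}$ be symmetric positive definite, and let $N\in\Re^{\ell\times n}$ and $q\in\Re^\ell$. We study the MPEC

$$\min\ f(x,y) \tag{1}$$
$$\text{s.t.}\ \ -e\le x\le e, \tag{2}$$
$$y=\operatorname{argmin}\{\tfrac12 y^\top My+(Nx+q)^\top y\mid y\ge0\}, \tag{3}$$

where $e$ is the vector of ones. Its feasible set is the graph of a Lipschitz map over a box.

Liu and Sun [10] solve MPECs by relaxing complementarity with a parameter $\theta$, as in Scholtes [15], and adding a logarithmic barrier whose weight $\mu$ is proportional to $\theta$. Joint updates of the two parameters are also used by Raghunathan and Biegler [14] and in the recent solver CCOpt [13]. The theory in [10] describes the limit points but does not count iterations. The experiments there often need very few inner iterations for small $\mu$, and the effect of other rules for reducing $\mu$ is left for further study. It is natural to ask for a polynomial iteration bound, at least on regular problems with a single strong stationary point.

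Several negative results on interior-point methods are known. The convergence failures found by Wächter and Biegler [18] and by Leyffer [9] depend on the starting point and on the equations that define the step. In linear programming, following the central path can take a number of steps exponential in the dimension [1,2,7]. Those examples have exponentially many constraints or exponentially long coefficients. For nonconvex constraints, Hinder and Ye [8] prove an $O(\mu^{-7/4})$ upper bound for a trust-region barrier method, and an exponential lower bound for gradient descent with a fixed step size. Closest in spirit to our result is an exponential bound for the active-set method that holds for all pivot rules [4]. We know of no earlier superpolynomial lower bound for an interior-point method for MPEC that is independent of both the directions and the starting point.

In this paper we define *admissible runs* by four rules that the method of [10] obeys. The rules do not prescribe the search directions. With the algorithmic constants fixed and $m$ large, we prove the following.

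1. On a problem with $n=1$, $\ell=3m$ and coefficients of magnitude $O(m^3)$, every admissible run with the schedule of [10] needs $m^{-6}\epsilon^{-1/2}$ steps, for each tolerance $\epsilon\in[4^{-m},m^{-12}]$. The encoding length of the problem is polynomial in $m$. Hence no iteration bound polynomial in the input length and $\ln(1/\epsilon)$ exists.
2. With larger coefficients, still of polynomial encoding length, a constant times $2^m$ steps are needed already for $\epsilon=m^{-7}$. A version of this result holds when the merit function is replaced by a bound on the infeasibility.
3. Every problem (1)–(3) has an admissible run, from a suitable starting point, with $O(B^2\epsilon^{-1/2})$ steps. Here $B$ bounds the dimensions and the norms of $M$, $M^{-1}$, $N$ and $\nabla f$.

The construction has two parts. The first consists of variables that vanish on the feasible set but are rewarded in the relaxation. As $\theta$ decreases, they force the end points of the inner loops to alternate between $x\le-\frac12$ and $x\ge\frac12$. The second makes the lower-level solution a sawtooth function of $x$. The merit function keeps the iterates near its graph, and the fraction-to-the-boundary rule prevents them from skipping the larger teeth.

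The results are asymptotic in $m$, and they do not exclude fast local convergence on a fixed problem. The tolerance is the one used in [10], a bound on $\mu$ rather than on the objective error. Methods that enlarge $\theta$ again are not covered.

Section 2 defines admissible runs and Section 3 gives the examples. Section 4 analyzes their relaxed barrier problems. The lower bounds for the whole algorithm are in Section 5, and the upper bound is in Section 6.

Norms are Euclidean or spectral, $\circ$ is the componentwise product, and $y_+=\max\{y,0\}$, $y_-=\min\{y,0\}$. We write $U\asymp V$ for positive quantities with $U=O(V)$ and $V=O(U)$.

## 2. Admissible runs

Let $\lambda$ be the lower-level multiplier, and put

$$H=My+Nx+q-\lambda,\qquad G_\theta=(x-e,\ -x-e,\ -y,\ -\lambda,\ y\circ\lambda-\theta e).$$

The relaxed barrier problem of [10] is

$$\min\ f(x,y)-\mu\sum_i\ln z_i\quad\text{s.t.}\quad G_\theta+z=0,\ \ H=0. \tag{4}$$

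We split the slacks as $z=(\bar z^+,\bar z^-,\hat z,\check z,\tilde z)$, following the blocks of $G_\theta$. The multiplier $u$ of $G_\theta+z=0$ is split in the same way, and $v$ is the multiplier of $H=0$. A *point* is a vector $w=(x,y,\lambda,z)$ with $z>0$. Its infeasibility and merit value are

$$h_\theta(w)=\|(G_\theta+z,H)\|,\qquad \phi_{\theta,\mu}(w;\rho)=f(x,y)-\mu\sum_i\ln z_i+\rho h_\theta(w).$$

Since $z>0$, a point with $h_\theta(w)\le h$ satisfies

$$|x_i|\le1+h,\qquad y_i\ge-h,\qquad\lambda_i\ge-h,\qquad y_i\lambda_i\le\theta+h. \tag{5}$$

Fix constants $\gamma,\tau>0$, $\beta,\kappa,\xi\in(0,1)$ and $\sigma\in\Re$.

**Definition 1.** *A point $w$ is* **accepted** *for $(\theta,\mu)$, with multipliers $(u,v)$, if*

$$h_\theta(w)\le\gamma\mu,\quad\|z\circ u-\mu e\|\le\gamma\mu,\quad\|\nabla f+\nabla G_\theta u+\nabla Hv\|\le\gamma\mu, \tag{6}$$
$$z\circ u\ge\beta\mu e,\quad\hat z\ge y,\quad\check z\ge\lambda,\quad\tilde z+y\circ\lambda\ge\tfrac12\theta e. \tag{7}$$

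The gradients are taken in $(x,y,\lambda)$. With $\alpha=y\circ\tilde u-\check u$ and $\omega=\lambda\circ\tilde u-\hat u$, the three blocks of the last vector in (6) are

$$\nabla_xf+\bar u^+-\bar u^-+N^\top v,\qquad\nabla_yf+\omega+Mv,\qquad\alpha-v. \tag{8}$$

At an accepted point we have $u>0$ and $z_iu_i\le b\mu$, where $b=1+\gamma$.

**Definition 2.** *A run consists of indices $0=k_{-1}\le k_0<\dots<k_J$, points $w^0,\dots,w^{k_J}$, positive nondecreasing penalty parameters $\rho_k$, and positive nonincreasing sequences $\theta_j,\mu_j$ with $\theta_j\ge\tau\mu_j$. Step $k$ leads from $w^{k-1}$ to $w^k$, and it belongs to loop $j$ if $k_{j-1}<k\le k_j$. The* **length** *of the run is $k_J$. The run is* **admissible** *if*

*(R1) $z^k\ge\xi z^{k-1}$ for every step $k$;*

*(R2) $\phi_{\theta_j,\mu_j}(w^k;\rho_k)\le\phi_{\theta_j,\mu_j}(w^{k-1};\rho_k)$ for every step $k$ of loop $j$;*

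*(R3) each $w^{k_j}$, $j\ge0$, is accepted for $(\theta_j,\mu_j)$, with some multipliers $(u^j,v^j)$;*

*(R4) $\rho_k\ge\|(u^j,v^j)\|+\sigma$ whenever $k>k_j$.*

*The run* **reaches the tolerance** *$\epsilon$ if $\mu_J<\epsilon$. It has the* **standard schedule** *if $\mu_j=\kappa^j\mu_0$ and $\theta_j=\tau\mu_j$.*

**Proposition 1.** *Every execution of Algorithm 2 of [10] that stops in its Step 3 is an admissible run with the standard schedule that reaches the tolerance $\epsilon$. Its length is the total number of inner iterations.*

*Proof.* In this proof, equation numbers above 80 refer to [10], and $\beta$ is the constant $\beta_1$ there. The trial steplength satisfies $z+\hat\alpha d_z\ge\xi z$. Shortening the step preserves this inequality, and so does the slack reset (89). This is (R1).

By (85) and (86), the line search does not increase the merit function for the updated penalty parameter. The reset only enlarges slacks with a negative residual, and it makes those residuals zero. So it does not increase the merit function either, and (R2) holds.

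Step 3 is entered only after the test (118), which implies (6). Conditions (87) and (89) give $z\circ u\ge\beta\mu e$ and $G_\theta+z\ge0$, which imply (7). By (121) and (122), the next loop starts from the accepted point. Finally, (123) and the monotonicity of the penalty parameter give (R4). ∎

All other executions either do not terminate or stop without reaching the tolerance.

## 3. A family of MPECs

Let $m\ge2$, and choose numbers $R,a_1,\dots,a_m$ and a vector $\zeta\in\Re^{2m}$ with

$$R\ge1,\qquad0<a_1\le m^{-2},\qquad0<a_{\nu+1}\le a_\nu/m,\qquad\|\zeta\|\le2^{-m}/m. \tag{9}$$

Put $K=Rm^3$, $r=1-1/m$ and $A_i=(r/2)^{i-1}$. For $y\in\Re^{3m}$ and $1\le i\le m$, let

$$S_i=y_i+y_{m+i},\qquad D_i=y_i-y_{m+i},\qquad E_i=D_i+rS_{i-1},$$

where $S_0=0$. **Problem P** is the MPEC (1)–(3) with $n=1$, $\ell=3m$, upper-level objective

$$f(x,y)=a_mx-K\sum_{\nu=1}^my_{2m+\nu}, \tag{10}$$

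and lower-level objective

$$\begin{aligned}Q(x,y)={}&4\sum_{i=1}^my_iy_{m+i}+2m(E_1-Rx)^2+2m\sum_{i=2}^m(E_i-RA_i)^2+R\sum_{i=1}^{2m}\zeta_iy_i\\&+\sum_{\nu=1}^m\Big[\tfrac12y_{2m+\nu}^2+a_\nu\big(2-(-1)^\nu x\big)y_{2m+\nu}\Big].\end{aligned} \tag{11}$$

Thus $My+Nx+q=\nabla_yQ$. A prime denotes restriction to the first $2m$ indices. We have $M=\operatorname{diag}(M',I)$ and $N_{2m+\nu}=-(-1)^\nu a_\nu$, and both $\|N\|$ and $\|q\|$ are $O(mR)$.

The next proposition shows that P has none of the irregularities treated in [10]. The vector $\zeta$ serves only to obtain the MPEC-LICQ, whose genericity is known from [16].

**Proposition 2.** *Problem P has the following properties.*

*(1) The eigenvalues of $M$ lie in $[2/m,18m]$.*

*(2) On the feasible set, $f=a_mx$. The feasible point with $x=-1$ is the solution and the only B-stationary point.*

*(3) For $\zeta$ outside finitely many hyperplanes, the MPEC-LICQ holds at every feasible point. The solution is then strictly complementary and is the only strong stationary point. Such a $\zeta$ can be chosen rational, with encoding length polynomial in $m$.*

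*(4) For every $\theta>0$, each stationary point of the infeasibility measure [10, (22)], which here is*

$$(|x|-1)_+^2+\|H\|^2+\|y_-\|^2+\|\lambda_-\|^2+\|(y\circ\lambda-\theta e)_+\|^2,$$

*has value zero.*

*Proof.* (1) We have

$$\tfrac12y'^\top M'y'=\|S\|^2-\|D\|^2+2m\|E\|^2,\qquad\|S\|^2+\|D\|^2=2\|y'\|^2.$$

Convexity of the square gives $D_i^2=(E_i-rS_{i-1})^2\le mE_i^2+rS_{i-1}^2$. Hence

$$\tfrac12y'^\top M'y'\ge\|S\|^2/m+m\|E\|^2,\qquad\|y'\|^2\le\|S\|^2+\tfrac m2\|E\|^2,$$

which proves the lower bound. The upper bound follows from $\|S\|^2\le2\|y'\|^2$ and $\|E\|^2\le4\|y'\|^2$.

(2) At a feasible point, $y_{2m+\nu}=0$ and $\lambda_{2m+\nu}\ge a_\nu>0$. The lower-level solution is Lipschitz in $x$. So every feasible point with $x>-1$ has a tangent direction with $d_x=-1$, and $f$ has derivative $-a_m$ along it.

(3) The MPEC-LICQ says that the columns of $[N,\ M,\ -I]$ belonging to variables not at a bound span $\Re^{3m}$. The variables $\lambda_{2m+\nu}$ supply the last $m$ unit vectors. If the condition fails, the corresponding columns of $[N',\ M',\ -I]$ therefore span a proper subspace of $\Re^{2m}$. Since $H=0$, this subspace contains $q'$, $q'+N'$ or $q'-N'$. Only finitely many such subspaces exist, so $\zeta$ lies in one of finitely many hyperplanes.

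These hyperplanes do not depend on $R$ or the $a_\nu$. By Cramer's rule, they have integer equations with coefficients bounded by some $\Gamma=2^{m^{O(1)}}$. A nonzero integer polynomial with such coefficients has no root in $(0,1/(\Gamma+1))$. Thus $\zeta=(t,t^2,\dots,t^{2m})$ with $t=\min\{1/(\Gamma+2),\,2^{-m}/(2m)\}$ avoids them and satisfies (9).

At $x=-1$, the spanning property requires $3m$ positive components of $(y,\lambda)$, which is strict complementarity. Under the MPEC-LICQ, strong stationarity and B-stationarity coincide [10, Proposition 1].

(4) Let $s=(y\circ\lambda-\theta e)_+$. Stationarity in $\lambda$ and $y$ gives $H=\lambda_-+y\circ s$ and $MH=-(y_-+\lambda\circ s)$. Therefore

$$-H^\top MH=\sum_i\big[(y_i)_-(\lambda_i)_-+s_i(y_i)_-^2+s_i(\lambda_i)_-^2+y_i\lambda_is_i^2\big]\ge\theta\|s\|^2.$$

So $H=0$ and $s=0$, and then $y_-=\lambda_-=0$. Stationarity in $x$ now gives $|x|\le1$. ∎

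We need a standard error bound for complementarity problems (see [6]), with explicit constants. Let $y[g]$ be the minimizer of $\frac12y^\top My+g^\top y$ over $y\ge0$.

**Lemma 1.** *For all $x,y,\lambda$ and $g$,*

$$\|y-y[g]\|\le10m^2\|\min\{y,\lambda\}\|+m\|H\|+m\|Nx+q-g\|.$$

*Proof.* Put $d=\min\{y,\lambda\}$ and $\bar g=Nx+q+(M-I)d-H$. The vectors $y-d$ and $\lambda-d=M(y-d)+\bar g$ are nonnegative and complementary, so $y-d=y[\bar g]$. Adding the optimality inequalities of $y[\bar g]$ and $y[g]$ gives $\|y[\bar g]-y[g]\|\le\frac m2\|\bar g-g\|$. It remains to use $\|M-I\|\le18m$. ∎

Parametric linear and quadratic programs can have exponentially many breakpoints [11,12]. We need breakpoints that survive perturbations at every scale, and we obtain them from the iterated tent map, as in [17]. Let $T(t)=1-2|t|$ and $t_i(x)=A_iT^{i-1}(x)$, where the power denotes composition.

**Lemma 2.** *(1) If $\zeta=0$ and $|x|\le1$, the lower-level solution has $D_i=Rt_i(x)$ for $i=1,\dots,m$.*

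*(2) Suppose each of $t_1,\dots,t_m$ is within $\Delta$ of an affine function on a closed interval $X\subset[-1,1]$. Then the length of $X$ satisfies $|X|\le\max\{12\cdot2^{-m},36\Delta\}$.*

*Proof.* (1) We have $t_1=x$ and $t_i+r|t_{i-1}|=A_i$. The vector with $y_i=R(t_i)_+$, $y_{m+i}=R(-t_i)_+$ and $y_{2m+\nu}=0$ therefore has $Q=0$. It is optimal, because $Q\ge0$ for $y\ge0$.

(2) Suppose $|X|\ge12\cdot2^{-m}$, and let $i$ be the least index with $|X|\ge12\cdot2^{-i}$. Since $|X|\le2$, we have $i>1$ and $|X|<24\cdot2^{-i}$. The function $t_i$ takes the values $-A_i$ and $A_i$ alternately on the grid of spacing $2^{2-i}$ that starts at $-1$. The interval $X$ contains three consecutive grid points. The second difference of $t_i$ at these points has absolute value $4A_i$, so $\Delta\ge A_i$. As $r^{m-1}>1/3$, we have $A_i\ge2^{1-i}/3$. Thus $|X|<36\Delta$. ∎

## 4. The relaxed barrier problem

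This section concerns problem P. All implied constants, and the positive constants $c,c_0,C_0$, depend only on $\gamma,\tau,\beta,\kappa,\sigma$. We assume $m\ge m_0$, where $m_0$ is sufficiently large and depends only on the same five numbers. In particular, none of these constants depends on $\xi$, on the choices in (9), or on the run. Define the pairwise disjoint intervals

$$I_\nu=[a_\nu^2,\ a_\nu^2/\kappa],\qquad\nu=1,\dots,m.$$

### 4.1. Location of the accepted points

The first lemma is an inexact form of the sign relation behind C-stationarity [15]. We combine it with monotonicity to bound multipliers, much as in [3].

**Lemma 3.** *At a point accepted for $(\theta,\mu)$, we have $\alpha_i\omega_i\ge-2b^2\mu^2/\theta$ for every $i$.*

*Proof.* By the symmetry between $y$ and $\lambda$, it suffices to treat $\alpha_i>0>\omega_i$. Then $y_i>0$ and $\alpha_i\le y_i\tilde u_i$. By (7),

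$$y_i\omega_i\ge(\theta/2-\tilde z_i)\tilde u_i-\hat z_i\hat u_i\ge\theta\tilde u_i/2-2b\mu.$$

Hence $\alpha_i\omega_i\ge\tilde u_iy_i\omega_i\ge\tilde u_i(\theta\tilde u_i/2-2b\mu)\ge-2b^2\mu^2/\theta$. ∎

**Lemma 4.** *Let $\theta\in I_\nu$ and $\mu\le\theta/\tau$. Every point accepted for $(\theta,\mu)$ satisfies*

$$(-1)^\nu x\ge\tfrac12,\qquad\|u\|\ge cK/a_\nu.$$

*Proof.* Write $a=a_\nu$, so that $\theta\asymp a^2$ and $\mu=O(a^2)$. We estimate the terms of $N^\top v$.

By (6) and (8), $\alpha'=v'+O(\mu)$ and $\omega'=-M'v'+O(\mu)$ in norm. With Lemma 3 this gives

$$\tfrac2m\|v'\|^2\le v'^\top M'v'=-\alpha'^\top\omega'+O(m\mu\|v'\|+\mu^2)\le O(ma^2)(1+\|v'\|).$$

Since $ma\le1$, it follows that $\|v'\|=O(ma)$. Thus

$$N'^\top v'=O(Rm^2a)=O(Ka/m). \tag{12}$$

Now fix $s\in\{1,\dots,m\}$ and put $i=2m+s$. Conditions (6) give

$$\lambda_i-y_i=a_s\big(2-(-1)^sx\big)+O(\mu),\qquad\alpha_i+\omega_i=K+O(\mu),\qquad v_i=\alpha_i+O(\mu). \tag{13}$$

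By (5), $|x|\le3/2$ and $y_i\lambda_i\le\theta+\gamma\mu$. Therefore

$$(y_i+\lambda_i)^2=(\lambda_i-y_i)^2+4y_i\lambda_i\le O(a_s^2+\theta),$$

which is at most 1 for large $m$. On the other hand,

$$(y_i+\lambda_i)\tilde u_i=\alpha_i+\omega_i+\hat u_i+\check u_i\ge K/2. \tag{14}$$

So $y_i+\lambda_i>0$ and $\tilde u_i\ge K/2$. Then $\tilde z_i\le2b\mu/K\le\theta/4$, and (7) yields $y_i\lambda_i\ge\theta/4$. In particular, $y_i$ and $\lambda_i$ are positive and $y_i+\lambda_i\ge\sqrt\theta$.

The first relation in (13) shows that $y_i+\lambda_i\ge\lambda_i-y_i\ge a_s/2-O(\theta)$. Together these estimates give

$$y_i\lambda_i\asymp\theta,\qquad\lambda_i\asymp y_i+\lambda_i\asymp\sqrt{a_s^2+a^2},\qquad\frac{y_i}{y_i+\lambda_i}\asymp\frac{a^2}{a_s^2+a^2}. \tag{15}$$

Since $0<y_i\le\hat z_i$ and $0<\lambda_i\le\check z_i$, the number $\lambda_i\alpha_i-y_i\omega_i=y_i\hat u_i-\lambda_i\check u_i$ lies in $[-b\mu,b\mu]$. Insert this and (13) into the identity

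$$(y_i+\lambda_i)\alpha_i=y_i(\alpha_i+\omega_i)+(\lambda_i\alpha_i-y_i\omega_i).$$

The result is

$$v_i=K\frac{y_i}{y_i+\lambda_i}+O(a). \tag{16}$$

For $s=\nu$, (15) and (16) give $av_{2m+\nu}\asymp Ka$. For $s\ne\nu$, we have $a_sa^2/(a_s^2+a^2)\le a\,m^{-|s-\nu|}$ by (9). Hence

$$\sum_{s\ne\nu}a_s|v_{2m+s}|=O(Ka/m).$$

Using these estimates, (12) and $a_m\le a$ in the first block of (8), we obtain

$$(-1)^\nu(\bar u^+-\bar u^-)=av_{2m+\nu}+O(Ka/m)\asymp Ka.$$

The multiplier of the constraint $(-1)^\nu x\le1$ is thus at least a constant times $Ka$, and its slack is $O(a/K)$. By (6), $1-(-1)^\nu x\le O(a/K)+\gamma\mu\le\frac12$. Finally, (14) and (15) with $s=\nu$ give $\tilde u_{2m+\nu}\ge cK/a$. ∎

### 4.2. Size of the inner steps

Through (R4), the large multiplier of Lemma 4 makes the penalty parameter large. We show that this confines all later iterates. Increases of the penalty parameter are handled by normalizing the merit function, a device used in [5].

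**Lemma 5.** *Consider an admissible run with $\theta_{j_0}\in I_\nu$. For all $j>j_0$ and $k_{j-1}\le k\le k_j$,*

$$h_{\theta_j}(w^k)=O(m^2a_\nu^2).$$

*Proof.* Write $a=a_\nu$. By Lemma 4 and (R4), we have $\rho_k\ge\rho_*:=c_0K/a$ for $k>k_{j_0}$. Note that $\rho_*\ge c_0Km^2\ge|\sigma|$. Fix $j>j_0$ and write $\theta,\mu,h,\phi$ for the quantities of loop $j$. Both $\theta$ and $\mu$ are $O(a^2)$.

We first estimate the barrier objective at an arbitrary point $w$. For $i>2m$, (5) and $|H_i|\le h$ give $\lambda_i\ge y_i-2h$. Another use of (5) gives $-h\le y_i\le2h+\sqrt{\theta+h}$. Hence

$$|f|\le a(1+h)+Km\big(2h+\sqrt\theta+\sqrt h\big)\le\rho_*h/4+O(Km^2a). \tag{17}$$

Here we used $a+2Km\le\rho_*/8$ and $Km\sqrt h\le\rho_*h/8+2K^2m^2/\rho_*$.

By (5), $|\min\{y_i,\lambda_i\}|=O(1+h)$ for every $i$. Lemma 1 with $g=0$ gives $\|y\|=O(m^{5/2}R(1+h))$, and then $\|\lambda\|=O(m^{7/2}R(1+h))$. Each of the $9m+2$ slacks is therefore $O(K^2(1+h)^2)$, so

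$$\mu\sum_i\ln z_i\le O\big(ma^2(K+h)\big)\le\rho_*h/4+O(Km^2a). \tag{18}$$

By (17) and (18), there is a constant $C_0$ such that

$$V(w):=f-\mu\sum_i\ln z_i+C_0Km^2a+\rho_*h/2\ge0$$

at every point. For $\rho\ge\rho_*$, define

$$\Psi(w,\rho)=h(w)+\frac{V(w)}{\rho-\rho_*/2}=\frac{\phi(w;\rho)+C_0Km^2a}{\rho-\rho_*/2}.$$

The first expression shows that $\Psi\ge h$ and that $\Psi$ is nonincreasing in $\rho$. The second, with (R2), shows that no step of the loop increases $\Psi$. Consequently $h(w^k)\le\Psi(w^\circ,\rho^\circ)$, where $w^\circ=w^{k_{j-1}}$ and $\rho^\circ=\rho_{k_{j-1}+1}$.

The point $w^\circ$ is accepted for $(\theta_{j-1},\mu_{j-1})$. Thus

$$h(w^\circ)\le\gamma\mu_{j-1}+\sqrt{3m}\,\theta_{j-1}=O(ma^2).$$

By (R4), $\|u^{j-1}\|\le2\rho^\circ$, and (7) gives $z_i^\circ\ge\beta\mu/(2\rho^\circ)$. Since $\ln t\le3t^{1/3}$ and $\mu/\rho^\circ=O(a^3)$,

$$-\frac\mu{\rho^\circ}\sum_i\ln z_i^\circ\le O\big(m(\mu/\rho^\circ)^{2/3}\big)=O(ma^2).$$

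Combining the last two estimates with (17) and $\rho^\circ-\rho_*/2\ge\rho^\circ/2$, we get

$$\Psi(w^\circ,\rho^\circ)\le O(ma^2)+O(Km^2a/\rho_*)=O(m^2a^2).$$

This proves the lemma. ∎

Near-feasibility alone would allow a jump between distant points of the graph. The fraction-to-the-boundary rule excludes this, because it makes the whole segment between consecutive iterates nearly feasible.

**Lemma 6.** *Let $w$ and $w^*$ be points with $z^*\ge\xi z$, and suppose that $\theta$, $h_\theta(w)$ and $h_\theta(w^*)$ are at most $\eta$. Let $X$ be the part of $[-1,1]$ between $x$ and $x^*$. Then*

$$|X|=O\left(\frac{m^{5/2}(\eta+\sqrt\eta)}{\xi R}+2^{-m}\right).$$

*Proof.* Put $\delta=4(\eta+\sqrt\eta)/\xi$. We claim that, for each $i$,

$$\max\{y_i,y_i^*\}\le\delta\quad\text{or}\quad\max\{\lambda_i,\lambda_i^*\}\le\delta. \tag{19}$$

By (5), both $y_i\lambda_i$ and $y_i^*\lambda_i^*$ are at most $2\eta$. If $y_i>\delta$, then

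$$y_i^*\ge\hat z_i^*-\eta\ge\xi(y_i-\eta)-\eta\ge4\sqrt\eta.$$

So both $\lambda_i$ and $\lambda_i^*$ are at most $\sqrt\eta/2\le\delta$. The case $\lambda_i>\delta$ is symmetric. If $y_i,\lambda_i\le\delta$, then (19) follows from $\min\{y_i^*,\lambda_i^*\}\le\sqrt{2\eta}$.

By (5) and (19), every point of the segment from $w$ to $w^*$ has $|\min\{y_i,\lambda_i\}|\le\delta$ for all $i$. It also has $\|H\|\le\eta$, because $H$ is affine. Apply Lemma 1 with $g=Nx+q-R(\zeta,0)$, which is the linear term of the lower-level problem for $\zeta=0$. By Lemma 2(1), the points of the segment whose $x$-coordinate lies in $X$ satisfy

$$|D_i/R-t_i(x)|=O\big(m^{5/2}\delta/R+2^{-m}\big),\qquad i=1,\dots,m.$$

If $|X|>0$, then $D_i/R$ is an affine function of the $x$-coordinate along the segment. Lemma 2(2) completes the proof. ∎

The lemmas combine as follows.

**Theorem 1.** *Let $m\ge m_0$. Suppose an admissible run for P has $\theta_{j_0}\in I_\nu$ and $\theta_{j_1}\in I_{\nu+1}$ for some $\nu<m$. Then*

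$$k_{j_1}-k_{j_0}\ge c\,\min\left\{\frac{\xi R}{m^{7/2}a_\nu},\ 2^m\right\}.$$

*Proof.* We have $j_0<j_1$. By Lemma 4, the steps between $w^{k_{j_0}}$ and $w^{k_{j_1}}$ carry $x$ across $[-\frac12,\frac12]$. By Lemma 5, each of them satisfies the hypotheses of Lemma 6 with some $\eta=O(m^2a_\nu^2)$. Since $ma_\nu\le1$, each covers a part of that interval of length $O(m^{7/2}a_\nu/(\xi R)+2^{-m})$. ∎

**Remark.** Theorem 1 does not require the standard schedule. An adaptive schedule with $\theta_{j+1}\ge\kappa\theta_j$ cannot skip an interval $I_\nu$. For a schedule that is fixed in advance and tends to zero, even superlinearly, the numbers $a_\nu^2$ can be chosen among the $\theta_j$.

## 5. The algorithm for MPEC and its iteration count

We now take $a_\nu=m^{-\nu-1}$. With $\zeta$ as in Proposition 2(3) and $R$ an integer, the encoding length of P is polynomial in $m$ and $\ln R$.

**Theorem 2.** *Fix $\gamma,\tau,\beta,\kappa,\sigma,\xi$ and $\mu_0$, and let $m$ be sufficiently large. The following hold for every admissible run for P with the standard schedule. In particular, they hold for Algorithm 2 of [10], from any starting point and with any Hessian approximations.*

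*(A) If $R=1$ and the run reaches a tolerance $\epsilon\in[4^{-m},m^{-12}]$, its length is at least $m^{-6}\epsilon^{-1/2}$.*

*(B) If $R=m^22^m$ and the run reaches the tolerance $m^{-7}$, its length is at least $c\,2^m$.*

*Proof.* For large $m$ we have $\theta_0\ge a_1^2$. A run that reaches $\epsilon$ has $\theta_J<\tau\epsilon$. Hence it meets every $I_\nu$ with $a_\nu^2\ge\tau\epsilon$, namely at the last $\theta_j\ge a_\nu^2$.

(A) For large $m$, $a_m^2<\tau\epsilon\le a_2^2$. Let $\nu$ be the largest index with $a_{\nu+1}^2\ge\tau\epsilon$. Then $1\le\nu\le m-2$ and $a_\nu=m^2a_{\nu+2}<m^2\sqrt{\tau\epsilon}$. By Theorem 1, the length is at least

$$c\,\min\{\xi\tau^{-1/2}m^{-11/2}\epsilon^{-1/2},\ 2^m\}.$$

Since $\epsilon^{-1/2}\le2^m$, this is at least $m^{-6}\epsilon^{-1/2}$ for large $m$.

(B) For large $m$, $a_2^2=m^{-6}\ge\tau m^{-7}$. Theorem 1 with $\nu=1$ gives the bound $c\,2^m\min\{\xi\sqrt m,1\}$, which equals $c\,2^m$ once $m\ge\xi^{-2}$. ∎

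Rules (R2) and (R4) were used only in Lemma 5. For large $R$, they can be replaced by any bound on the infeasibility, such as the one imposed by a filter. In the next statement, $\xi$ and $\Lambda$ may depend on $m$.

**Corollary 1.** *Fix $\gamma,\tau,\beta,\kappa$ and $\mu_0$, and let $m$ be sufficiently large. Let $\Lambda\ge1$ and $R\ge m^32^m\Lambda/\xi$. Suppose a run for P with the standard schedule satisfies (R1), (R3), and $h_{\theta_j}(w^k)\le\Lambda$ for all $j\ge1$ and $k_{j-1}\le k\le k_j$. If it reaches the tolerance $m^{-7}$, its length is at least $c\,2^m$.*

*Proof.* The run meets $I_1$ and $I_2$. By Lemma 4, it crosses $[-\frac12,\frac12]$ between the corresponding accepted points. During the crossing $\theta\le1\le\Lambda$, so Lemma 6 applies with $\eta=\Lambda$. Each step then covers a length $O(2^{-m})$. ∎

## 6. Optimality of the exponent

We finally show that no problem (1)–(3) with moderate data forces a larger power of $1/\epsilon$ on all admissible runs. The run constructed below uses minimizers of the problems (4), so it is not an implementable method. In this section, constants depend only on $\tau,\kappa,\xi$ and $\mu_0$.

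**Theorem 3.** *Consider any problem (1)–(3), and let $B\ge2$ be an upper bound for $n$, $\ell$, $\|M\|$, $\|M^{-1}\|$, $\|N\|$ and $\|\nabla f\|$. For every $\epsilon\in(0,\mu_0]$, there is an admissible run with the standard schedule that starts at a minimizer of the first problem (4), reaches the tolerance $\epsilon$, and has length $O(B^2\epsilon^{-1/2})$.*

*Proof.* Let $x\in(-1,1)^n$, $\pi\in(0,1)^\ell$ and $\Theta>0$. The strictly convex function

$$\tfrac12y^\top My+(Nx+q)^\top y-\Theta\sum_i\pi_i\ln y_i$$

has a unique minimizer $y>0$, which is smooth in $(x,\pi,\Theta)$. The vector $\lambda=My+Nx+q$ satisfies $y\circ\lambda=\Theta\pi$. Let $w(x,\pi,\Theta)$ be the corresponding point with slacks

$$z=(e-x,\ e+x,\ y,\ \lambda,\ \Theta(e-\pi)).$$

The feasible points of (4) are exactly the points $w(x,\pi,\theta)$. On this set $y$ is bounded, since $y^\top My\le\ell\theta-y^\top(Nx+q)$. Up to a constant, the barrier term equals

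$$-\mu\sum_i\ln(1-x_i^2)-\mu\sum_i\ln\big(\pi_i(1-\pi_i)\big).$$

So (4) has a minimizer. The constraint Jacobian has full row rank, so the minimizer is an exact KKT point. In particular it is accepted.

We next bound such a minimizer away from the boundary, for $\theta=\tau\mu$. The equations $z\circ u=\mu e$ give

$$\alpha=y\circ\chi,\qquad\omega=\lambda\circ\chi,\qquad\chi_i=\frac{2\pi_i-1}{\tau\pi_i(1-\pi_i)}.$$

The blocks in (8) vanish, so $v=\alpha$ and $v^\top\omega\ge0$. The second block then yields $\|v\|\le B^2$ and $\|\omega\|\le2B^3$. With the first block, we obtain

$$\frac{\theta(2\pi_i-1)^2}{\tau^2\pi_i(1-\pi_i)^2}=\alpha_i\omega_i\le2B^5,\qquad\frac\mu{1-|x_i|}\le2B^3+\mu.$$

Thus all the numbers $\pi_i$, $1-\pi_i$ and $1\pm x_i$ are at least a constant times $\mu/B^5$.

Choose a minimizer $w(x^j,\pi^j,\theta_j)$ for each $j$. Fix $j\ge1$, and let $\delta=c\mu_j/B^5\le\frac14$ be a lower bound of the above kind for both $j-1$ and $j$. Join the two minimizers by the curve $w(x(t),\pi(t),\Theta(t))$, $0\le t\le3$. Here $\Theta(t)=\kappa^{t/3}\theta_{j-1}$, and $(x,\pi)$ moves linearly, in unit time per leg, through

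$$(x^{j-1},\pi^{j-1}),\qquad(x^{j-1},e/2),\qquad(x^j,e/2),\qquad(x^j,\pi^j).$$

Put $p=\Theta\pi$, so that $\dot p_i=O(\Theta)$. Differentiation gives $\dot p=\lambda\circ\dot y+y\circ\dot\lambda$ and

$$\dot y^\top\dot\lambda=\dot y^\top M\dot y+\dot y^\top N\dot x\ge-B\|N\dot x\|^2/4.$$

Consequently

$$\sum_ip_i\left[\Big(\frac{\dot y_i}{y_i}\Big)^2+\Big(\frac{\dot\lambda_i}{\lambda_i}\Big)^2\right]\le\sum_i\frac{\dot p_i^2}{p_i}+\frac B2\|N\dot x\|^2. \tag{20}$$

On the first leg, $\dot x=0$ and $\min\{\pi_i,1-\pi_i\}\ge\delta+t/4$. By (20) and the formula for $\tilde z$, every slack has $|\dot z_i/z_i|=O(\sqrt B/(\delta+t/4))$. The third leg is symmetric.

On the second leg, $p=\Theta e/2$ and $\|N\dot x\|^2\le4B^3$. The logarithmic derivatives of $\hat z$, $\check z$ and $\tilde z$ are therefore $O(B^2\mu_j^{-1/2})$. Each of the $2n$ remaining slacks moves monotonically within $[\delta,2]$. Altogether,

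$$L:=\int_0^3\max_i|\dot z_i/z_i|\,dt=O\big(B\ln(1/\delta)+B^2\mu_j^{-1/2}\big)=O\big(B^2\mu_j^{-1/2}\big).$$

Divide the curve into at most $1+L/\ln(1/\xi)$ arcs, each contributing at most $\ln(1/\xi)$ to $L$. Take their end points as the iterates of loop $j$. Then (R1) and (R3) hold.

Along the curve, $h_{\theta_j}=\sqrt\ell\,(\Theta(t)-\theta_j)$ is strictly decreasing. Stop at the first $J$ with $\mu_J<\epsilon$. The run has finitely many steps, so one sufficiently large constant penalty parameter satisfies both (R2) and (R4). Since $\mu_J\ge\kappa\epsilon$, summing the geometric series gives the length $O(B^2\epsilon^{-1/2})$. ∎

For the problem of Theorem 2(A), we may take $B=O(m^{7/2})$. For large $m$ and $4^{-m}\le\epsilon\le m^{-12}$, the shortest admissible run with the standard schedule that reaches $\epsilon$ therefore has length between $m^{-6}\epsilon^{-1/2}$ and $O(m^7\epsilon^{-1/2})$. At $\epsilon=4^{-m}$, this is $2^m$ up to polynomial factors. The same problem can be solved exactly by setting $x=-1$ and solving one convex quadratic program.
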